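\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Nb}{\overline{\mathbb{N}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rig}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Hessian conditions and sequences of constraints]{How much convexity does the multiplier rule need when the constraints converge pointwise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bachir and Lyu proved a multiplier rule for a sequence of inequality constraints, with one extra multiplier for the limit function. Their constraints are either convex and pointwise convergent, or convergent in the Lipschitz seminorm. We determine how far convexity can be relaxed when only pointwise convergence is kept. We consider equi-Lipschitz data on $\R^d$ with sublinear upper Dini derivatives at the solution, subject to a degenerate elliptic condition on the Hessian which is either rotation invariant or given by a cone. For the condition $\lambda_{\min}\geq-\omega(\lambda_{\max}^+)$ on the eigenvalues, the rule is valid if and only if $\int_1^\infty\omega(t)t^{-2}dt<\infty$. Among cones, it is valid only for convexity itself. For differentiable limits, it is valid exactly for the cones which force convexity along $d$ independent directions. In each case we give a corrected rule, and a construction which shows that this rule is the strongest possible for convex limits and active constraints. Finally, for $C^{1,1}$ data with $\lambda_{\min}\geq-\kappa\lambda_{\max}$, $0<\kappa<1$, whose gradients converge at the solution, we find the exact rate of uniform convergence that restores the original rule.
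\end{abstract}

\maketitle

{\bf Keywords:} Alternative theorem; Fritz John conditions; Upper Dini derivative; Countably many constraints; Generalised convexity; Viscosity subsolution.

{\bf 2020 Mathematics Subject Classification:} Primary 90C34, 90C46; Secondary 49J52, 26B25, 35D40.

\tableofcontents

\section{Introduction}\label{S1}

Theorems of the alternative turn the insolvability of a system of inequalities into the existence of multipliers. For finitely many convex functions, the basic result is that of Fan, Glicksberg and Hoffman \cite{FGH}. Bachir and Lyu \cite{BL} obtained versions for a sequence $(f_n)$ converging to a function $f_\infty$, and applied them to the problem
\begin{equation*}
(\mathcal{P}_\infty)\quad
\left\{
\begin{array}{l}
\min f_0\\
x\in\Omega\\
f_n(x)\leq0\ \text{ for all }n\geq1,
\end{array}
\right.
\end{equation*}
where $\Omega$ is open. Put $\Nb=\N\cup\{\infty\}$, and let $\Delta$ be the set of nonnegative families $(\alpha_n)_{n\in\Nb}$ with sum $1$. Their rule at a solution $\hat x$, written with the upper Dini derivative $D^+$, says that some $\alpha\in\Delta$ satisfies
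\begin{equation}\tag{FJ}\label{FJ}
\alpha_nf_n(\hat x)=0\quad(1\leq n\leq\infty),\qquad
\sum_{n\in\Nb}\alpha_nD^+f_n(\hat x)(u)\geq0\quad\text{for all }u.
\end{equation}
For equi-Lipschitz data with sublinear Dini derivatives, \cite{BL} gives \eqref{FJ} in two situations. If the $f_n$ are convex, pointwise convergence is enough \cite[Corollary 3]{BL}. Otherwise the property $(H)$ is assumed, which asks that $f_n\to f_\infty$ in the Lipschitz seminorm near $\hat x$ \cite[Corollary 2]{BL}.

\vskip3mm
The purpose of this paper is to locate the boundary between these two situations. We work in $\R^d$ and keep only pointwise convergence. We replace convexity by the condition $D^2f_n\in F$ in the viscosity sense, where $F$ is a closed set of symmetric matrices which contains $0$ and is stable under addition of positive semidefinite matrices. We assume that $F$ is a cone or is isotropic (for instance, rotation invariant). To $F$ we attach, by an integral test, a set $\Rig$ of unit vectors which we call rigid directions. Corollary \ref{class} then gives three cases.

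\begin{itemize}
\item If all directions are rigid, \eqref{FJ} holds.
\item If the rigid directions span $\R^d$ but do not fill the sphere, \eqref{FJ} holds when $f_\infty$ is differentiable at $\hat x$, and it fails for some convex $f_\infty$.
\item If they do not span $\R^d$, \eqref{FJ} fails for some $C^\infty$ data with a linear limit.
\end{itemize}

Thus, when $\lambda_{\max}$ is large, one may allow negative eigenvalues of size $\lambda_{\max}/\log^a\lambda_{\max}$ for $a>1$, but not for $a=1$. Separate convexity and rank-one convexity belong to the second case. For these classes the passage from Gateaux to Dini derivatives destroys the rule.

This classification follows from our main results, Theorems \ref{alt} and \ref{real}. The first is an alternative theorem in which $D^+f_\infty(\hat x)$ is replaced by a linear form that it dominates in the rigid directions. The second constructs sequences with a prescribed convex limit, prescribed derivatives at $\hat x$ and a prescribed minorant of their supremum. Together they describe exactly the first-order data of insolvable systems, when the limit is convex and all the functions vanish at $\hat x$ (Corollary \ref{exact}). Theorem \ref{rate} measures the cost of a small loss of convexity. Suppose that $\lambda_{\min}\geq-\kappa\lambda_{\max}$ with $0<\kappa<1$, that $f_\infty$ is $C^{1,1}$, and that the gradients converge at $\hat x$. Then bounds $|f_n-f_\infty|=O(\eps_n)$ and $\Lip(\nabla f_n)=O(M_n)$, with $\eps_n\downarrow0$ and $M_n\uparrow\infty$, guarantee \eqref{FJ} if and only if $\liminf_n\eps_{n+1}^{1+\kappa}M_n^{2\kappa}=0$.

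\vskip3mm
Let us compare this with earlier work. For convex functions, Hantoute, Kruger and L\'opez \cite[Proposition 3.1]{HKL} remove the convergence assumption by taking $f_\infty=\limsup_nf_n$. For nonconvex infinite programs, one usually assumes differentiability uniformly in the index, as in Mordukhovich and Nghia \cite{MN}, or one uses subgradients of the constraints at points near $\hat x$, as in Clarke \cite[Section 2.8]{Cl}. Such subgradients are controlled by the limit function in Attouch's theorem \cite{At} and in its extensions by Levy, Poliquin and Thibault \cite{LPT} and by Zolezzi \cite{Zo}. For separately convex functions with a differentiable limit, see Ball, Kirchheim and Kristensen \cite{BKK}. Theorem \ref{alt} follows this line of thought. The sets $F$ and the characteristic function used in our test come from Harvey and Lawson \cite{HL}, who show by radial comparison that a different integral, taken near $0$, decides the strong maximum principle. To our knowledge, the test at infinity for the multiplier rule, the converse construction and the rate threshold are new. We do not treat infinite dimension, nor sets $F$ which are neither cones nor isotropic.

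\vskip3mm
Section \ref{S2} contains the definitions and four lemmas, the last of which is the main construction. The theorems and their consequences for $(\mathcal P_\infty)$ are proved in Section \ref{S3}. Section \ref{S4} applies them to some usual generalisations of convexity.

\section{Some preparatory results}\label{S2}

Throughout, $d\geq2$, $|\cdot|$ is the Euclidean norm of $\R^d$, $S$ is the unit sphere and $\Omega\subset\R^d$ is open. For $f$ Lipschitz near $x$ we write
\[
D^+f(x)(u)=\limsup_{t\to0^+}\frac{f(x+tu)-f(x)}{t}.
\]
Symmetric matrices carry their usual order and the operator norm. For $e\in S$, let $P_e=I-e\otimes e$ be the projection onto $e^\perp$. The Hessian of $\psi(|x|)$ at $x=se$, $s>0$, is
\begin{equation}\label{radial}
\frac{\psi'(s)}{s}P_e+\psi''(s)\,e\otimes e .
\end{equation}

A \emph{Hessian condition} is a closed set $F$ of symmetric $d\times d$ matrices such that $0\in F$, and $A'\in F$ whenever $A'\geq A\in F$. A continuous function $f$ on an open set is \emph{$F$-convex} ($F$-subharmonic in \cite{HL}) if $D^2\varphi(x)\in F$ whenever $\varphi$ is $C^2$ near $x$ and $f-\varphi$ has a local maximum at $x$.

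This property is local and is preserved by adding affine functions. Convex functions have it, and for $C^2$ functions it means that $D^2f\in F$ everywhere. The definition gives at once the following comparison principle.

\vskip2mm
$(C)$ \emph{Let $U$ be bounded and open, and let $f,w$ be continuous on $\overline U$. Suppose that $f$ is $F$-convex on $U$, that $w\in C^2(U)$, and that $D^2w(x)\notin F$ for every $x\in U$. If $f\leq w$ on $\partial U$, then $f\leq w$ on $\overline U$.}

\begin{definition}
For $e\in S$ and $t>0$, set
\[
\omega_e(t)=\sup\{\mu\geq0:\ tP_e-\mu\,e\otimes e\in F\}\in[0,+\infty].
\]
We call $F$ isotropic if $\omega_e$ does not depend on $e$, and then we write $\omega$ for it. The set of rigid directions of $F$ is
\[
\Rig=\Big\{e\in S:\ \int_1^\infty\frac{\omega_e(t)}{t^2}\,dt<+\infty\Big\}.
\]
For $f$ Lipschitz near $x$, we put
\[
\partial_Ff(x)=\{\xi\in\R^d:\ \langle\xi,e\rangle\leq D^+f(x)(e)\ \text{ for all }e\in\Rig\}.
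\]
\end{definition}

The function $\omega_e$ is non-decreasing, and $\Rig=-\Rig$. For real $\mu\geq0$, the matrix $tP_e-\mu\,e\otimes e$ lies in $F$ exactly when $\mu\leq\omega_e(t)$. Every rotation invariant $F$ is isotropic.

\emph{From now on, $F$ is a Hessian condition which is a cone (not necessarily convex) or is isotropic.}

\vskip3mm
\paragraph{\bf The property $(H_F)$} A sequence of functions $h_n:\Omega\to\R$, $n\in\N$, has the property $(H_F)$ at $\hat x\in\Omega$ if, for some open ball $B\subset\Omega$ centred at $\hat x$:

$(i)$ the $h_n$ are equi-Lipschitz on $B$ and converge pointwise on $B$ to a function $h_\infty$;

$(ii)$ $D^+h_n(\hat x)$ is sublinear for each $n\in\N$;

$(iii)$ all but finitely many $h_n$ are $F$-convex on $B$.

\vskip3mm
The first lemma says that $F$ leaves room for negative curvature in the directions which are not rigid. We shall use that, for a non-decreasing $m:(0,\infty)\to[0,\infty)$ and any $\delta>0$,
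\begin{equation}\label{dyadic}
\int_1^\infty\frac{m(t)}{t^2}\,dt=+\infty\iff\sum_{k\geq0}2^{-k}m(\delta2^k)=+\infty .
\end{equation}

\begin{lemma}\label{soft}
The set $\Rig$ is closed, and if $F$ is a cone then
\[
\Rig=\{e\in S:\ \langle Ae,e\rangle\geq0\ \text{ for all }A\in F\}.
\]
For every compact $\Sigma\subset S\setminus\Rig$ there is a non-decreasing $m:(0,\infty)\to[0,\infty)$ such that $\int_1^\infty m(t)t^{-2}dt=+\infty$ and
\begin{equation}\label{room}
2tP_e-m(t)I\in F\qquad\text{for all }e\in\Sigma,\ t>0.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a cone. If $\langle Ae,e\rangle\geq0$ for all $A\in F$, then $\omega_e=0$ and $e\in\Rig$. Suppose instead that $\langle Ae,e\rangle<0$ for some $A\in F$. Then $2KP_e-A$ is positive definite for large $K$. So there is $c>0$ such that $2KP_v-cKI\geq A$ for all $v\in S$ near $e$. By homogeneity, $2tP_v-ctI\in F$ for these $v$ and all $t>0$. In particular $\omega_e(2t)\geq ct$, and $e\notin\Rig$. This proves the formula for $\Rig$, which shows that $\Rig$ is closed. A finite covering of $\Sigma$ gives \eqref{room} with $m(t)=ct$ for some $c>0$.

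Let $F$ be isotropic. Then $\Rig=S$ or $\Rig=\emptyset$, and only the second case needs a proof. Put $m(t)=\min\{\omega(t),t\}$. Then
\[
2tP_e-m(t)I\geq tP_e-m(t)\,e\otimes e\in F .
\]
If $\omega$ takes the value $+\infty$, then $m(t)=t$ for large $t$. Otherwise $\sum_k2^{-k}\omega(2^k)$ diverges by \eqref{dyadic}, and hence so does $\sum_k\min\{2^{-k}\omega(2^k),1\}=\sum_k2^{-k}m(2^k)$. In both cases the integral diverges.
\end{proof}

In the rigid directions, on the other hand, difference quotients are almost monotone.

\begin{lemma}\label{rigid}
For all $L,\eps>0$ there is $r_0>0$ with the following property. If $e\in\Rig$, $0<t\leq r\leq r_0$, and $f$ is $F$-convex and $L$-Lipschitz on a neighbourhood of $\overline B(x,r)$, then
\[
\frac{f(x+te)-f(x)}{t}\leq\frac{f(x+re)-f(x)}{r}+\eps .
\]
\end{lemma}

\begin{proof}
We may take $x=0$ and $f(0)=0$. Put $a=f(re)/r$, so that $|a|\leq L$.

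\emph{Case 1: $F$ is a cone.} Write $y=se+z$ with $z\perp e$. Let $U$ be the half-ball $\{|y|<r,\ s>0\}$. For $\eta>0$ define
\[
w(y)=as+\eta s(r-s)+\eta+\frac{9L^2}{4\eta}|z|^2 .
\]
Then $w(y)\geq as+3L|z|$ on $\overline U$. On the flat part of $\partial U$ we have $f(y)\leq L|z|\leq w(y)$. On the spherical part we have $r-s\leq|z|$ and $|y-re|\leq2|z|$, so
\[
f(y)\leq ar+2L|z|\leq as+3L|z|\leq w(y).
\]
Since $\langle D^2w\,e,e\rangle=-2\eta$, Lemma \ref{soft} shows that $D^2w\notin F$. By $(C)$, $f(te)\leq w(te)$. Letting $\eta\to0$ gives $f(te)\leq at$, with no restriction on $r$.

\emph{Case 2: $F$ is isotropic.} We may assume $\Rig\neq\emptyset$, so that $\omega$ is finite. The function $\bar\omega(\tau)=1+\tau^{-1}\int_\tau^{2\tau}\omega$ is continuous and satisfies $\omega(\tau)<\bar\omega(\tau)\leq1+\omega(2\tau)$. Put $K=L^2/\eps$ and $K'=L+K+\eps$. Choose $r_0$ so that
\[
\int_0^{r_0}\bar\omega(K'/\sigma)\,d\sigma=K'\int_{K'/r_0}^\infty\frac{\bar\omega(\tau)}{\tau^2}\,d\tau\leq\frac\eps2 .
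\]
Define $\psi$ on $[0,r]$ by $\psi(0)=0$ and
\[
\psi'(s)=a+K+\frac\eps2+\int_s^r\bar\omega(K'/\sigma)\,d\sigma .
\]
Then $a+K+\eps/2\leq\psi'\leq a+K+\eps\leq K'$. Let $w(y)=\psi(|y|)-K\langle y,e\rangle$ and $U=B(0,r)\setminus\{0\}$. We have $w(0)=f(0)$, and for $v\in S$,
\[
\frac{f(rv)}r\leq a+L|v-e|\leq a+\frac\eps2+K\big(1-\langle v,e\rangle\big)\leq\frac{w(rv)}r .
\]
For $0<s<r$, \eqref{radial} gives $D^2w(sv)\leq(K'/s)P_v-\bar\omega(K'/s)\,v\otimes v$. The right-hand side is not in $F$, so neither is $D^2w(sv)$. By $(C)$, we get $f(te)\leq\psi(t)-Kt\leq(a+\eps)t$.
\end{proof}

The multipliers will come from the next lemma, a known variant of \cite[Lemma 2]{BL} (see \cite[Proposition 3.1]{HKL}).

\begin{lemma}\label{minimax}
Let $p_n$, $n\in\Nb$, be equi-Lipschitz sublinear functions on $\R^d$ with $\limsup_np_n\leq p_\infty$, and let $c_n\to c_\infty$ in $\R$. Suppose that $\sup_{n\in\Nb}(p_n(u)+c_n)\geq0$ for all $u$. Then some $\alpha\in\Delta$ satisfies $\sum_{n\in\Nb}\alpha_nc_n\geq0$ and $\sum_{n\in\Nb}\alpha_np_n\geq0$.
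\end{lemma}

\begin{proof}
We use Fan's minimax theorem \cite{Fan}: if $X$ is compact and convex, $Y$ is convex, and $\Phi:X\times Y\to\R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$.

Take $Y=\R^d$ and $X=\Delta$, the weak$^*$ compact set of probability measures on the compact space $\Nb$. For each $u$, the function $n\mapsto p_n(u)+c_n$ is bounded and upper semicontinuous on $\Nb$. So the theorem applies to $\Phi(\alpha,u)=\sum_{n\in\Nb}\alpha_n(p_n(u)+c_n)$, and gives $\alpha$ with $\Phi(\alpha,\cdot)\geq0$. The choice $u=0$ yields the first inequality, and positive homogeneity yields the second.
\end{proof}

We come to the construction. It produces an $F$-convex function which equals $p$ at the smallest scales, exceeds $g$ on a range of scales as long as we wish, and is close to $f$ at large scales. The order of the quantifiers on $\rho$ and $\tau$ is essential. The proof uses two standard devices: a cut-off spread over many dyadic scales, and a regularised maximum.

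\begin{lemma}\label{glue}
There is an absolute constant $C_1$ with the following property. Let $f,p,g:\R^d\to\R$ be $L$-Lipschitz, where $f$ is convex, $f(0)=0$, and $p\leq g$ are sublinear. Let $r,\delta>0$, and assume that
\[
g(e)<D^+f(0)(e)+\delta\qquad\text{for all }e\in\Rig .
\]
Then there is $\rho\in(0,r)$ such that, for every $\tau\in(0,\rho)$, some $F$-convex and $C_1(L+\delta)$-Lipschitz function $h:\R^d\to\R$ satisfies:

$(a)$ $h=p$ near $0$, and $h\geq p$ on $B(0,\rho)$;

$(b)$ $h(x)>g(x)$ for $\tau\leq|x|<\rho$;

$(c)$ $h(x)\geq f(x)$ for $|x|\geq\tau$, and $h(x)\leq f(x)+3\delta|x|$ for $|x|\geq r$;

$(d)$ $h$ is of class $C^\infty$ if $p$ is linear.
\end{lemma}

\begin{proof}
Put $\Lambda=L+\delta$, $a=f+\delta|\cdot|$ and $b=\max\{a,g\}$. The functions $a$ and $b$ are convex and $\Lambda$-Lipschitz, and they vanish at $0$. Since $\Rig$ is compact, there is $\gamma>0$ such that the compact set
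\[
\Sigma=\{e\in S:\ g(e)\geq D^+f(0)(e)+\delta-\gamma\}
\]
does not meet $\Rig$. Let $m$ be given for $\Sigma$ by Lemma \ref{soft}. By convexity $f\geq D^+f(0)$, and therefore
\begin{equation}\label{gap}
a(x)-g(x)\geq\gamma|x|\qquad\text{if }x\neq0\text{ and }x/|x|\notin\Sigma .
\end{equation}

\emph{Step 1: a slow cut-off.} Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi_k(x)=\chi(2^k|x|)$. The derivatives of $\chi_k$ vanish outside the annulus $A_k=\{2^{-k-1}<|x|<2^{-k}\}$, and
\[
|x|\,|\nabla\chi_k(x)|+|x|^2\|D^2\chi_k(x)\|\leq C_0
\]
for an absolute constant $C_0$. Choose $k_0$ with $2^{-k_0}\leq r$. By \eqref{dyadic}, there are $k_1\geq k_0$ and numbers $c_k$ such that
\[
0\leq c_k\leq\frac{2^{-k}m(\delta2^k)}{8C_0\Lambda},\qquad\sum_{k=k_0}^{k_1}c_k=1 .
\]
Set $\theta=\sum_{k=k_0}^{k_1}c_k\chi_k$ and $\rho=2^{-k_1-1}$. Then $0\leq\theta\leq1$, $\theta=1$ on $\overline B(0,\rho)$, and $\theta=0$ outside $B(0,r)$.

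\emph{Step 2: passing from $b$ to $a$.} Now let $\tau\in(0,\rho)$. Choose $\sigma\in(0,\rho)$ with
\[
4\Lambda\sigma\leq\gamma\rho\qquad\text{and}\qquad2\Lambda\sigma<\delta\tau .
\]
Let $a_\sigma,b_\sigma$ be the convolutions of $a,b$ with a smooth even probability density supported in $B(0,\sigma)$. They are smooth, convex and $\Lambda$-Lipschitz. Moreover $a\leq a_\sigma\leq a+\Lambda\sigma$, and the same holds for $b$. The difference $z=b_\sigma-a_\sigma$ satisfies
\[
z\geq0,\qquad|\nabla z|\leq2\Lambda,\qquad z(x)\leq2\Lambda(|x|+\sigma)\leq4\Lambda|x|\quad\text{for }|x|\geq\rho .
\]
Define
\[
G(x)=a_\sigma(x)+\theta(x)z(x)+2\delta|x|-\delta\tau .
\]
This function is smooth outside $0$. There $|\nabla G|\leq\Lambda+4C_0\Lambda+2\delta\leq C_1\Lambda$, with $C_1=3+4C_0$.

We claim that $D^2G(x)\in F$ for all $x\neq0$. Write $e=x/|x|$. We have
\begin{gather*}
D^2G=(1-\theta)D^2a_\sigma+\theta D^2b_\sigma+\frac{2\delta}{|x|}P_e+E\ \geq\ \frac{2\delta}{|x|}P_e+E,\\
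E=zD^2\theta+\nabla\theta\otimes\nabla z+\nabla z\otimes\nabla\theta .
\end{gather*}
The claim is clear where $E=0$, so let $x\in A_k$ with $k_0\leq k\leq k_1$. Then $|x|>\rho$.

Suppose first that $e\notin\Sigma$. By \eqref{gap}, $(a-g)(x)\geq\gamma\rho\geq4\Lambda\sigma$. As $a-g$ is $2\Lambda$-Lipschitz, we get $a=b$ on $B(x,2\sigma)$. Hence $z=0$ near $x$, and $E(x)=0$.

Suppose next that $e\in\Sigma$. Then
\[
\|E(x)\|\leq\frac{4\Lambda C_0c_k}{|x|}\leq8\Lambda C_02^kc_k\leq m(\delta2^k)\leq m(\delta/|x|).
\]
So $D^2G(x)\geq2tP_e-m(t)I$ with $t=\delta/|x|$, and \eqref{room} proves the claim.

\emph{Step 3: inserting $p$.} On $B(0,\rho)$ we have $G=b_\sigma+2\delta|\cdot|-\delta\tau$. Hence $G$ is convex there, and
\begin{equation}\label{inner}
G(0)<-\frac{\delta\tau}2,\qquad G\geq g+\delta\tau\geq p+\delta\tau\quad\text{on }\{\tau\leq|x|<\rho\}.
\end{equation}
Let $\beta$ be a smooth convex function on $\R$ with $\beta(s)=\max\{s,0\}$ for $|s|\geq\delta\tau/2$. Then $\beta\geq0$ and $0\leq\beta'\leq1$. Set
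\[
h=p+\beta(G-p)\ \text{ on }B(0,\rho),\qquad h=G\ \text{ on }\{|x|\geq\tau\}.
\]
By \eqref{inner}, the two formulas agree on the overlap.

The map $(s,s')\mapsto s'+\beta(s-s')$ is convex, non-decreasing in each variable, and $1$-Lipschitz for the maximum norm. Therefore $h$ is convex on $B(0,\rho)$ and $C_1\Lambda$-Lipschitz on $\R^d$. By Step 2 it is $F$-convex on $\{|x|>\tau\}$, hence on $\R^d$. The assertions $(a)$, $(b)$ and $(d)$ follow from \eqref{inner}. Finally, $G\geq f+3\delta|\cdot|-\delta\tau$ everywhere, and $G\leq f+3\delta|\cdot|+\Lambda\sigma-\delta\tau$ where $\theta=0$. This gives $(c)$.
\end{proof}

\section{The main results}\label{S3}

We first prove the alternative theorem and its converse. We then apply both to $(\mathcal P_\infty)$, and we finish with rates of convergence.

\subsection{Alternative theorem for pointwise convergent sequences}
The first alternative below is that of \cite[Theorem 1]{BL}. In the second, only the term attached to the limit is changed.

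\begin{theorem}\label{alt}
Let $(h_n)$ have the property $(H_F)$ at $\hat x$. Then
\begin{equation}\label{usc}
\limsup_{n\to\infty}D^+h_n(\hat x)(e)\leq D^+h_\infty(\hat x)(e)\qquad\text{for all }e\in\Rig,
\end{equation}
and at least one of the following assertions holds.

$A1)$ Some $(x,t)\in\Omega\times[0,1]$ satisfies $\sup_{n\in\N}\big(h_n(x)-(1-t)h_n(\hat x)\big)<0$.

$A2)$ There are $\alpha\in\Delta$ and $\xi\in\partial_Fh_\infty(\hat x)$ such that $\sum_{n\in\Nb}\alpha_nh_n(\hat x)\geq0$ and
\[
\alpha_\infty\langle\xi,u\rangle+\sum_{n\in\N}\alpha_nD^+h_n(\hat x)(u)\geq0\qquad\text{for all }u\in\R^d .
\]
\end{theorem}

\begin{proof}
Let $L$ be a common Lipschitz constant near $\hat x$. Put $c_n=h_n(\hat x)$ for $n\in\Nb$, and $p_n=D^+h_n(\hat x)$ for $n\in\N$. In the manner of Clarke, define
\[
p_\infty(u)=\limsup_{n\to\infty,\ x\to\hat x,\ t\to0^+}\frac{h_n(x+tu)-h_n(x)}{t}.
\]
This function is positively homogeneous, $|p_\infty(u)|\leq L|u|$, and $\limsup_np_n\leq p_\infty$. Splitting the increment from $x$ to $x+t(u+v)$ at $x+tu$ shows that $p_\infty$ is sublinear.

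Let $e\in\Rig$ and $\eps>0$. For each sufficiently small $r>0$, Lemma \ref{rigid} and part $(i)$ of $(H_F)$ give
\[
p_\infty(e)\leq\frac{h_\infty(\hat x+re)-h_\infty(\hat x)}{r}+\eps .
\]
Consequently
\begin{equation}\label{dom}
p_\infty(e)\leq D^+h_\infty(\hat x)(e)\qquad\text{for all }e\in\Rig,
\end{equation}
which implies \eqref{usc}.

Suppose that $\sup_{n\in\Nb}(p_n(u)+c_n)=-2\eta<0$ for some $u$. By the definition of $p_\infty$, and because $c_n\to c_\infty$, there are $N$ and $t_0>0$ such that
\[
\frac{h_n(\hat x+tu)-h_n(\hat x)}t+c_n\leq-\eta\qquad\text{for }n\geq N,\ 0<t<t_0 .
\]
After decreasing $t_0$, this also holds for the finitely many $n<N$. Multiplying by $t$, we obtain $A1)$.

If there is no such $u$, Lemma \ref{minimax} provides $\alpha\in\Delta$ with $\sum_{n\in\Nb}\alpha_nc_n\geq0$ and $\alpha_\infty p_\infty+Q\geq0$, where $Q=\sum_{n\in\N}\alpha_np_n$ is finite and sublinear. The sum rule of convex analysis gives $\xi\in\partial p_\infty(0)$ with $-\alpha_\infty\xi\in\partial Q(0)$. By \eqref{dom} we have $\xi\in\partial_Fh_\infty(\hat x)$. Thus $A2)$ holds.
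\end{proof}

\subsection{Optimality of the alternative theorem}

\begin{theorem}\label{real}
Let $f:\R^d\to\R$ be convex and Lipschitz, with $f(0)=0$. Let $\phi$ and $p_n$, $n\in\N$, be equi-Lipschitz sublinear functions such that
\[
\max\Big\{\phi(e),\ \limsup_{n\to\infty}p_n(e)\Big\}\leq D^+f(0)(e)\qquad\text{for all }e\in\Rig .
\]
Then there are an open ball $B$ centred at $0$ and an equi-Lipschitz sequence of $F$-convex functions $h_n:\R^d\to\R$, converging locally uniformly to $f$, such that:

$(i)$ each $h_n$ coincides with $p_n$ near $0$, and is $C^\infty$ if $p_n$ is linear;

$(ii)$ $\sup_nh_n\geq\sup_np_n$ on $B$;

$(iii)$ $\sup_nh_n>\phi$ on $B\setminus\{0\}$.
\end{theorem}

\begin{proof}
The functions $g_n=\max\{\phi,\sup_{k\geq n}p_k\}$ are sublinear and equi-Lipschitz. They decrease to $\max\{\phi,\limsup_kp_k\}$, and so they converge uniformly on $S$. Hence there are positive numbers $\delta_n\to0$ with $g_n<D^+f(0)+\delta_n$ on $\Rig$.

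We first choose all the radii. Take any $r_0>0$. Given $r_n$, let $\rho_n\in(0,r_n)$ be the radius which Lemma \ref{glue} assigns to $f,p_n,g_n,r_n,\delta_n$, and take any $r_{n+1}\in(0,\rho_n/2]$. Then $r_n$ and $\rho_n$ decrease to $0$. Now let $h_n$ be the function given by that lemma for $\tau=\rho_{n+1}$, and put $B=B(0,\rho_0)$.

The $h_n$ are $F$-convex and equi-Lipschitz, and they satisfy $(i)$. By Lemma \ref{glue}$(c)$ and $h_n(0)=0$, they converge to $f$ pointwise, hence locally uniformly.

Let $x\in B\setminus\{0\}$, and choose $n$ with $\rho_{n+1}\leq|x|<\rho_n$. By Lemma \ref{glue}$(b)$, $h_n(x)>g_n(x)$. So $h_n(x)$ exceeds $\phi(x)$ and every $p_k(x)$ with $k\geq n$. For $k<n$ we have $|x|<\rho_k$, and Lemma \ref{glue}$(a)$ gives $h_k(x)\geq p_k(x)$. Since $(ii)$ is trivial at $0$, this proves $(ii)$ and $(iii)$.
\end{proof}

When all the $h_n$ vanish at $\hat x$, the failure of $A1)$ means that $\sup_nh_n\geq0$ on $\Omega$. The next corollary shows that, for a convex limit, Theorem \ref{alt} then contains everything that can be said about the limit and the derivatives at $\hat x$.

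\begin{corollary}\label{exact}
Let $f:\R^d\to\R$ be convex and Lipschitz, with $f(0)=0$. Let $p_n$, $n\in\N$, be equi-Lipschitz sublinear functions. The following assertions are equivalent.

$(a)$ On some open neighbourhood of $0$ there is a sequence $(h_n)$ with the property $(H_F)$ at $0$, such that $h_\infty=f$, $\sup_nh_n\geq0$, and $h_n(0)=0$, $D^+h_n(0)=p_n$ for all $n\in\N$.

$(b)$ $\limsup_np_n\leq D^+f(0)$ on $\Rig$, and $\alpha_\infty\langle\xi,\cdot\rangle+\sum_{n\in\N}\alpha_np_n\geq0$ for some $\alpha\in\Delta$ and some $\xi\in\partial_Ff(0)$.
\end{corollary}

\begin{proof}
Theorem \ref{alt} gives $(a)\Longrightarrow(b)$. For the converse, apply Theorem \ref{real} with $\phi=\langle\xi,\cdot\rangle$. On $B$ we get
\[
\sup_nh_n\geq\max\Big\{\phi,\sup_np_n\Big\}\geq\alpha_\infty\phi+\sum_{n\in\N}\alpha_np_n\geq0 .\qedhere
\]
\end{proof}

\begin{remark}
For such an $f$, the set $\partial_Ff(0)$ is exactly the set of limits of $\nabla h_n(0)$, where $(h_n)$ runs over the equi-Lipschitz sequences of smooth $F$-convex functions converging pointwise to $f$. One inclusion is \eqref{usc}. The other is Theorem \ref{real} with $p_n=\phi=\langle\xi,\cdot\rangle$. This measures how far Attouch's theorem fails for $F$-convex functions.
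\end{remark}

\subsection{Application to problems with countably many inequality constraints}
Let $\hat x$ solve $(\mathcal P_\infty)$, and let $(f_n)$ have the property $(H_F)$ at $\hat x$. Put $h_0=f_0-f_0(\hat x)$ and $h_n=f_n$ for $n\geq1$. All the numbers $h_n(\hat x)$ are nonpositive. So $A1)$ would give a feasible point with a smaller cost, and $A2)$ must hold. We obtain the corrected rule: there are $\alpha\in\Delta$ and $\xi\in\partial_Ff_\infty(\hat x)$ with
\begin{equation}\label{corrected}
\alpha_nf_n(\hat x)=0\quad(1\leq n\leq\infty),\qquad
\alpha_\infty\langle\xi,\cdot\rangle+\sum_{n\in\N}\alpha_nD^+f_n(\hat x)\geq0 .
\end{equation}
We can now say when the original rule is valid.

\begin{corollary}\label{class}
Consider all the problems $(\mathcal P_\infty)$ in $\R^d$, together with a solution $\hat x$ at which $(f_n)$ has the property $(H_F)$.

$(1)$ The rule \eqref{FJ} holds for all of them if and only if $\Rig=S$.

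$(2)$ It holds for all those in which $f_\infty$ is Gateaux-differentiable at $\hat x$ if and only if $\Rig$ spans $\R^d$.

If $\Rig\neq S$, there is a counterexample in which $f_\infty$ is sublinear and each $f_n$ is $F$-convex and coincides with $f_\infty$ near $\hat x=0$. If $\Rig$ does not span $\R^d$, we can also take $f_\infty$ linear and all the $f_n$ of class $C^\infty$.
\end{corollary}

\begin{proof}
Take $\alpha$ and $\xi$ as in \eqref{corrected}. If $\Rig=S$, then $\langle\xi,\cdot\rangle\leq D^+f_\infty(\hat x)$ on $\R^d$, and \eqref{FJ} follows. If $f_\infty$ is Gateaux-differentiable at $\hat x$, then $\xi-\nabla f_\infty(\hat x)$ is orthogonal to $\Rig$, because $\Rig=-\Rig$. When $\Rig$ spans $\R^d$, this gives $\xi=\nabla f_\infty(\hat x)$, and again \eqref{FJ} follows.

Conversely, let $u\in S\setminus\Rig$. If $\Rig$ does not span $\R^d$, choose $u$ orthogonal to $\Rig$. Put $\lambda=\max_{e\in\Rig}|\langle u,e\rangle|$, with $\lambda=0$ if $\Rig=\emptyset$. Since $\Rig$ is closed and symmetric, $\lambda<1$. The sublinear function
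\[
f(x)=\lambda|x|-\langle u,x\rangle
\]
is nonnegative on $\Rig$, while $f(u)<0$. It is linear when $u$ is orthogonal to $\Rig$.

Apply Theorem \ref{real} with $p_n=f$ and $\phi=0$. Take $\Omega=B$, $f_0=f$ and $f_{n+1}=h_n$. By $(iii)$, the origin is the only feasible point, so it is the solution. But $D^+f_n(0)(u)=f(u)<0$ for every $n\in\Nb$. Hence no $\alpha\in\Delta$ satisfies \eqref{FJ}.
\end{proof}

For an isotropic $F$, both criteria reduce to $\int_1^\infty\omega(t)t^{-2}dt<\infty$. For a cone, Lemma \ref{soft} shows that $\Rig=S$ only when $F$ is the cone of positive semidefinite matrices.

\begin{remark}\label{fast}
In this counterexample $\delta_n$ and $r_n$ can be taken as small as we like. By Lemma \ref{glue}$(c)$ and the Lipschitz bound, the uniform convergence on the unit ball can therefore be made faster than any prescribed rate.

Moreover, Lemma \ref{glue}$(a)$ and $(c)$ give $f_n(x)-f_n(0)\geq f(x)=D^+f_n(0)(x)$ for all $x$. So the sequence is invex at $0$ in the sense of \cite[Definition 1]{BL}, and adding this assumption does not save the rule.
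\end{remark}

\subsection{The rate of convergence needed by almost convex constraints}
By Remark \ref{fast}, a rate of uniform convergence is of no use on its own. It becomes useful when it is compared with bounds on the second derivatives. For $0<\kappa<1$, consider the isotropic cone
\[
F_\kappa=\{A:\ \lambda_{\min}(A)+\kappa\lambda_{\max}(A)\geq0\}.
\]
Here $\omega(t)=\kappa t$ and $\Rig=\emptyset$.

\begin{theorem}\label{rate}
Let $0<\kappa<1$, and let $\eps_n\downarrow0$ and $M_n\uparrow+\infty$ be monotone sequences of positive numbers. Consider all the problems $(\mathcal P_\infty)$ in $\R^d$, together with a solution $\hat x$, such that:

$(i)$ $(f_n)$ has the property $(H_{F_\kappa})$ at $\hat x$;

$(ii)$ on some ball centred at $\hat x$ the $f_n$, $n\in\Nb$, are $C^1$, and for some $K>0$ and all $n\in\N$,
\[
|f_n-f_\infty|\leq K\eps_n,\qquad\Lip(\nabla f_n)\leq KM_n,\qquad\Lip(\nabla f_\infty)\leq K;
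\]

$(iii)$ $\nabla f_n(\hat x)\to\nabla f_\infty(\hat x)$.

\noindent The rule \eqref{FJ} holds for all of them if and only if
\[
\liminf_{n\to\infty}\ \eps_{n+1}^{1+\kappa}\,M_n^{2\kappa}=0 .
\]
\end{theorem}

\begin{proof}
Put $\ell_n=\eps_n^{(1+\kappa)/(2\kappa)}$. The condition reads $\liminf_n\ell_{n+1}M_n=0$.

\emph{Sufficiency.} We may take $\hat x=0$. Put $\xi_k=\nabla f_k(0)$ for $k\in\Nb$. Let $n$ be large and write $\eps=\eps_{n+1}$. For $k>n$, the function $v_k=f_k-f_k(0)-\langle\xi_\infty,\cdot\rangle$ is $F_\kappa$-convex on a fixed ball around $0$. It vanishes at $0$ and satisfies $v_k(x)\leq2K\eps+K|x|^2$.

For $0<\gamma<1-\kappa$, let $w(x)=3K\eps(|x|/\sqrt\eps)^\gamma$. By \eqref{radial}, its Hessian at $x=se\neq0$ is a positive multiple of $P_e-(1-\gamma)\,e\otimes e$, which is not in $F_\kappa$. So $(C)$ gives $v_k\leq w$ on $B(0,\sqrt\eps)\setminus\{0\}$. We let $\gamma\to1-\kappa$, and we use $v_k(x)\leq3K|x|^2$ for $|x|\geq\sqrt\eps$. On the fixed ball, for $x\neq0$, this yields
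\[
f_k(x)-f_k(0)\leq\langle\xi_\infty,x\rangle+3K|x|\max\big\{|x|,\ (\ell_{n+1}/|x|)^\kappa\big\}\qquad(k>n).
\]
For the other indices, $(ii)$ gives
\[
f_k(x)-f_k(0)\leq\langle\xi_k,x\rangle+KM_n|x|^2\qquad(k\leq n).
\]
Let $t_n=(\ell_{n+1}/M_n)^{1/2}$. Then $t_n\to0$, and $M_nt_n=\ell_{n+1}/t_n=(\ell_{n+1}M_n)^{1/2}$ tends to $0$ along a subsequence. The two estimates and $(iii)$ show that, for each $u\in\R^d$,
\begin{equation}\label{scales}
\liminf_{n\to\infty}\ \sup_{k\in\N}\Big(\frac{f_k(t_nu)-f_k(0)}{t_n}-\langle\xi_k,u\rangle\Big)\leq0 .
\end{equation}

Put $c_0=0$ and $c_k=f_k(0)\leq0$ for $1\leq k\leq\infty$. Suppose that $\sup_{k\in\Nb}(\langle\xi_k,u\rangle+c_k)<0$ for some $u$. By \eqref{scales}, some small $t>0$ satisfies $f_0(tu)<f_0(0)$ and $f_k(tu)<(1-t)c_k\leq0$ for all $k\geq1$. This contradicts optimality. So Lemma \ref{minimax} applies to $p_k=\langle\xi_k,\cdot\rangle$ and gives \eqref{FJ}.

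\emph{Necessity.} Multiplying the two sequences by constants, we may assume that $\eps_0\leq1$ and $M_0\geq2$. If the condition fails, there is $c\in(0,1]$ with $\ell_{n+1}M_n\geq c$ for all $n$. Define $\psi_n$ on $[0,1]$ by $\psi_n(0)=0$ and
\[
\psi_n'(s)=\min\Big\{1,\ M_ns,\ \max\big\{s,(\ell_n/s)^\kappa\big\}\Big\}.
\]
On $\Omega=B(0,2/M_0)$, put
\[
f_n(x)=\psi_n(|x|)-\frac c8\,x_1\quad(n\in\N),\qquad f_\infty(x)=\frac{|x|^2}2-\frac c8\,x_1 .
\]
These functions are $C^1$ and equi-Lipschitz, and they have the same nonzero gradient at $0$.

We have $\psi_n'(s)\geq s$, with equality for $s\geq\sqrt{\eps_n}$. Hence
\[
0\leq f_n-f_\infty\leq\int_0^{\sqrt{\eps_n}}(\ell_n/s)^\kappa\,ds=\frac{\eps_n}{1-\kappa}.
\]
The function $\psi_n$ has finitely many smooth pieces. On each of them $s\psi_n''/\psi_n'$ equals $0$, $1$ or $-\kappa$, and $\psi_n'(s)/s\leq M_n$. By \eqref{radial}, $\Lip(\nabla f_n)\leq M_n$.

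Let us check that $f_n$ is $F_\kappa$-convex. It is a convex quadratic near $0$. Suppose that $f_n-\varphi$ has a local maximum at $x=se\neq0$, with $\varphi$ of class $C^2$. Then $\nabla\varphi(x)=\nabla f_n(x)$. Let $A$ be the matrix \eqref{radial} formed with the right derivative of $\psi_n'$ at $s$. A Taylor expansion along $x+tv$, $t\to0^+$, gives $\langle D^2\varphi(x)v,v\rangle\geq\langle Av,v\rangle$ whenever $\langle v,e\rangle>0$. By symmetry and continuity this holds for all $v$. Therefore
\[
D^2\varphi(x)\geq A\geq\frac{\psi_n'(s)}s\,(P_e-\kappa\,e\otimes e)\in F_\kappa .
\]
So $(i)$, $(ii)$ and $(iii)$ hold at $0$.

Finally, let $x\in\Omega\setminus\{0\}$, and choose $n$ with $2/M_{n+1}\leq|x|<2/M_n$. For $|x|/2\leq s\leq|x|$ we have $M_{n+1}s\geq1$ and $\ell_{n+1}/s\geq c/2$, so $\psi_{n+1}'(s)\geq c/2$. It follows that $\psi_{n+1}(|x|)\geq c|x|/4$, and $f_{n+1}(x)>0$. The origin is thus the only feasible point. Since all the gradients at $0$ equal the same nonzero vector, \eqref{FJ} fails there.
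\end{proof}

\begin{remark}
The condition of Theorem \ref{rate} does not imply the property $(H)$. Take $M_n=(n+2)!$ and $\ell_n=1/M_n$, so that $\ell_{n+1}M_n\to0$. The functions $\psi_n(|x|)$ above satisfy $(i)$--$(iii)$. However $\psi_n'(1/M_n)=1$, so they do not converge to $|x|^2/2$ in the Lipschitz seminorm of any ball around $0$.
\end{remark}

\section{Examples}\label{S4}

The following examples show that each of the three cases of the introduction occurs.

\begin{example}[The logarithmic threshold]
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and let
\[
F=\{A:\ \lambda_{\min}(A)\geq-\omega(\lambda_{\max}(A)^+)\}.
\]
This is a variant of the min/max condition of \cite{HL}. It is isotropic, with $\omega_e=\omega$. By Corollary \ref{class}, the property $(H_F)$ guarantees \eqref{FJ} exactly when $\int_1^\infty\omega(t)t^{-2}dt<\infty$.

A constant $\omega$ covers the sequences which are weakly convex with a common constant. For
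\[
\omega(t)=\frac{t}{\log^a(t+\exp a)},\qquad a>0,
\]
the rule holds if $a>1$, and it fails for some $C^\infty$ data if $a\leq1$.

These classes go beyond weak convexity. For instance, the Hessian of $|x|-|x|^{3/2}$ at $|x|=s>0$ has the eigenvalues $-\frac34s^{-1/2}$ and $s^{-1}-\frac32s^{-1/2}$, and no $C^2$ function touches this function from above at $0$. It is therefore $F$-convex near $0$ for every $a$, but it is not weakly convex near $0$.
\end{example}

\begin{example}[No rigid direction]
By Lemma \ref{soft}, $\Rig=\emptyset$ for the cone $\{\operatorname{tr}A\geq0\}$ of subharmonicity. The same is true of $F_\kappa$, however small $\kappa>0$ is. In these cases $\partial_Ff(0)=\R^d$, so assertion $(b)$ of Corollary \ref{exact} always holds, with $\alpha_\infty=1$ and $\xi=0$.

Consequently, any convex Lipschitz limit vanishing at $0$ and any equi-Lipschitz sequence of sublinear derivatives occur together for some $F$-convex system with $h_n(0)=0$ and $\sup_nh_n\geq0$ near $0$. For these classes, the insolvability of the system puts no restriction at all on such data.
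\end{example}

\begin{example}[Directional convexity]
Let $D\subset S$ be nonempty, closed and symmetric, and let
\[
F=\{A:\ \langle Ae,e\rangle\geq0\ \text{ for all }e\in D\}.
\]
Then $\Rig=D$. Indeed, $D\subset\Rig$ by Lemma \ref{soft}. If $u\in S\setminus D$ and $\lambda=\max_{e\in D}|\langle u,e\rangle|$, then $A=\lambda^2I-u\otimes u$ lies in $F$ and $\langle Au,u\rangle<0$, so $u\notin\Rig$.

A locally Lipschitz function is $F$-convex exactly when it is convex on the segments parallel to vectors of $D$. One implication is immediate, and the other is Case 1 in the proof of Lemma \ref{rigid}. For separate convexity, and for rank-one convexity on $k\times k$ matrices with $k\geq2$, the set $D$ spans the space without filling the sphere. So \eqref{FJ} holds for differentiable limits and fails for some convex limits.

To be explicit, take separate convexity in $\R^2$ and $f(x)=|x|-x_1-x_2$. Then $\partial f(0)$ is the disc with centre $(-1,-1)$ and radius $1$, whereas $\partial_Ff(0)$ is the circumscribed square $[-2,0]^2$. The square contains the origin and the disc does not. Theorem \ref{real}, with $p_n=f$ and $\phi=0$, gives equi-Lipschitz separately convex constraints which converge to $f$ and each coincide with $f$ near $0$. All of them have the derivative $\sqrt2-2<0$ at $0$ in the direction $(1,1)$, and yet $0$ is an isolated feasible point.
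\end{example}

\end{document}
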